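# Iterate the Flow! A Short Proof of the Detailed Balance Characterization for Stopped Sampling Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain with the wrong stationary distribution can still return exact samples from a target density if a suitable state-dependent classifier decides when it stops. For a uniformly geometrically ergodic kernel, Korolev et al. (2026) describe all flows, classifiers and backward kernels that achieve this through detailed balance. Their proof constructs one solution of a Poisson equation and then classifies the others. We give a shorter proof that needs neither step. A balanced flow is a fixed point of an affine map, and writing out the iterates of that map gives both directions of the theorem at once. The argument is self-contained and uses no convergence rate. It therefore also applies to ergodic kernels outside the original hypothesis, such as the unadjusted Langevin kernel of a Gaussian target.

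## 1 Introduction

Suppose that we wish to draw samples from a density known up to normalization,

$$
\pi(s)=r(s)/Z,\qquad Z=\int_{\mathbb R^d} r(s)\,ds, \tag{1}
$$

where $r$ is positive and integrable. Markov chain Monte Carlo (MCMC) runs a kernel $Q_F$ from an initial density $p_0$ for a long time and returns the last state. Korolev et al. (2026) instead let a classifier decide at each visited state whether to stop. They analyze this sampler as a non-acyclic generative flow network, or GFlowNet (Lahlou et al., 2023; Brunswic et al., 2024).

Their main theorem (Theorem 3.6, with Corollary 3.7) lists all solutions of the detailed balance conditions for a fixed $Q_F$. The flows form a one-parameter family. The parameter is the mean trajectory length, and its least admissible value is explicit. This paper simplifies the proof of that result. The contributions are the following:

1. We derive both directions of the theorem from one finite identity, without constructing a particular solution of the Poisson equation or classifying invariant measures.
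2. We show that this argument requires only that the chain converge in total variation, with no rate and no uniformity in the initial distribution.
3. We obtain the mean trajectory length and the exactness of the sampler directly, so that no result from GFlowNet theory is needed.

## 2 Background

### 2.1 Non-acyclic GFlowNets with stopping classifiers

All functions are measurable, and relations between them are understood Lebesgue almost everywhere. Let $p_0$ be a probability density on $\mathbb R^d$, and let $Q_F$ be a Markov kernel with transition density $q_F$. For $g\in L^1(\mathbb R^d)$, write

$$
(gQ_F)(s')=\int g(s)\,q_F(s'\mid s)\,ds .
$$

By Fubini's theorem, this linear map preserves nonnegativity and integrals, and $\|gQ_F\|_1\le\|g\|_1$.

**Trajectories.** The sampler leaves a source $s_0$ for a state $s_1\sim p_0$. From $s_t$, it moves to a sink $s_f$ with probability $d_F(s_t)$, and otherwise draws $s_{t+1}\sim q_F(\cdot\mid s_t)$. The length $n_\tau$ counts the states visited in $\mathbb R^d$, and the output is $s_{n_\tau}$. The backward process enters $\mathbb R^d$ from the sink with density $\pi$. From a state $s'$, it returns to the source with probability $d_B(s')$, and otherwise moves according to $q_B(\cdot\mid s')$.

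**Detailed balance.** A flow measure $F$ has mass $Z$ at each of $s_0$ and $s_f$, and a density $f$ on $\mathbb R^d$. Equating forward and backward flow at the sink, at the source and in the interior gives

$$
f\,d_F=r,\qquad f\,d_B=Zp_0, \tag{2}
$$

$$
f(s)\bigl(1-d_F(s)\bigr)q_F(s'\mid s)=f(s')\bigl(1-d_B(s')\bigr)q_B(s\mid s'). \tag{3}
$$

**Definition 2.1 (Solution).** A tuple $(f,q_F,d_F,q_B,d_B)$ is a *solution* of the detailed balance conditions if $f$ is nonnegative and integrable, $d_F$ and $d_B$ take values in $[0,1]$, $q_B$ is a transition density, and (2) and (3) hold.

Korolev et al. take $F/Z$ to be the occupation measure of a sampler with finite mean length (their Assumption 3.1 and Definition 3.2), so their flows are integrable. We do not assume that $F/Z$ is the occupation measure. Corollary 3.3 shows that it always is.

### 2.2 Related work on stopping rules and Poisson equations

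Stopping a chain at a prescribed distribution is a classical problem. Baxter and Chacon (1976) express the mean of such a stopping time through potentials, and Pitman (1977) gives the underlying occupation measure identity. For finite chains, Lovász and Winkler (1995) develop the theory through exit frequencies; Beveridge (2015, §3) gives a summary. In their terminology, $f/Z-\pi$ is the exit frequency, our fixed point equation is the conservation equation, and $d_F=r/f$ is the local rule.

In the GFlowNet literature, Brunswic et al. (2024) prove that a finite flow samples its target and bounds the mean trajectory length. Morozov et al. (2025) turn that bound into an equality in discrete environments. To our knowledge, the only earlier proof of the characterization studied here is that of Korolev et al. (2026). We keep its first step, which integrates (3) over $s$.

The principle that replaces their remaining steps is also classical. If the powers of a bounded operator $A$ converge strongly, then Picard iteration for $x-Ax=b$ converges exactly when the equation is solvable (Browder and Petryshyn, 1966). Our simplification is to start this iteration at the flow itself. None of the results in this subsection is used as an input to the proofs.

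## 3 Detailed balance for a fixed sampling kernel

### 3.1 Characterization of solutions

**Assumption 3.1.** There is a probability density $\pi_Q$ such that $\|pQ_F^N-\pi_Q\|_1\to0$ as $N\to\infty$ for every probability density $p$.

**Theorem 3.2.** *Under Assumption 3.1, a tuple $(f,q_F,d_F,q_B,d_B)$ is a solution if and only if it has both of the following properties.*

*1. The series below converges in $L^1$, and*

$$
f=Z(u+n_Q\pi_Q),\qquad u=\sum_{n=0}^\infty\bigl(p_0Q_F^n-\pi Q_F^{n+1}\bigr), \tag{4}
$$

*for some real number*

$$
n_Q\ \ge\ n_Q^*:=\operatorname*{ess\,sup}_{s\in\mathbb R^d}\frac{\max\{\pi(s),p_0(s)\}-u(s)}{\pi_Q(s)}. \tag{5}
$$

*In terms of measures, $F(A)=Z\bigl(U(A)+n_Q\pi_Q(A)\bigr)$ for measurable $A\subseteq\mathbb R^d$, where $U(A)=\int_Au$.*

*2. The classifiers and the backward density are*

$$
d_F=\frac rf,\qquad d_B=\frac{Zp_0}{f},\qquad
q_B(s\mid s')=\frac{f(s)-r(s)}{f(s')-Zp_0(s')}\,q_F(s'\mid s). \tag{6}
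$$

The "if" direction includes the claim that (6) defines valid probabilities and a valid transition density. The supremum in (5) is essential because the density $u$ is determined only up to a null set.

Zero denominators are treated as follows. Where $f(s')=Zp_0(s')$, the backward process returns to the source with probability one, and $q_B(\cdot\mid s')$ is an arbitrary probability density. Where $\pi_Q(s)=0$, the ratio in (5) is $+\infty$ if its numerator is positive and $-\infty$ otherwise. Thus (5) says exactly that $u+n_Q\pi_Q\ge\max\{\pi,p_0\}$.

**Corollary 3.3.** *For every solution, $f/Z$ is the occupation density of the sampler, the output has density $\pi$, and*

$$
\mathbb E[n_\tau]=F(\mathbb R^d)/Z=n_Q .
$$

*A solution has the least total flow among all solutions exactly when $n_Q=n_Q^*$.*

These statements are proved in Appendices A.1 and A.2.

### 3.2 Connection with the original theorem

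**Recovering the original statement.** Korolev et al. assume that $Q_F$ has full support and a stationary distribution $\pi_Q$ with

$$
\|\nu Q_F^n-\pi_Q\|_{\mathrm{TV}}\le C\rho^n \tag{7}
$$

for all $n$ and all probability measures $\nu$, where $C<\infty$ and $0<\rho<1$. Then $\pi_Q=\pi_QQ_F$ has a density, and Assumption 3.1 holds. The $n$-th term of the series in (4) has norm $O(\rho^n)$, so the convergence clause in property 1 is automatic. Theorem 3.2 and Corollary 3.3 therefore contain their Theorem 3.6 and Corollary 3.7.

**Comparison of the proofs.** Take $Z=1$. Both proofs start from the equation $f=Tf$, where $Tg=p_0+(g-\pi)Q_F$. The original proof treats it as a Poisson equation and proceeds in stages:

- It sums the series using (7).
- It verifies by telescoping that the sum is a particular solution.
- It identifies the signed invariant measures in order to find all other solutions.
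- It passes from measures back to densities and checks the converse separately.

Our proof replaces these stages with the equivalences

$$
Tf=f\iff T^Nf\to f\iff f=u+\Bigl(\int f\Bigr)\pi_Q .
$$

The first holds for every continuous map, and the second is read off from the formula for $T^Nf$. Convergence of the series and the value of the coefficient both come out of this one limit, which is why no rate is needed.

**Interpretation.** The identity $T^Nf=f$ can be written as

$$
f+\sum_{n=1}^{N}\pi Q_F^n=\sum_{n=0}^{N-1}p_0Q_F^n+fQ_F^N .
$$

Let the chain run for $N$ more steps after it stops, and count its visits in two ways. The left side counts the first $n_\tau$ states and then the last $N$. The right side counts the first $N$ states and then the last $n_\tau$. The proof does not rely on this picture.

**Remark 3.4 (A kernel outside the original hypothesis).** For the standard Gaussian target on $\mathbb R$, the unadjusted Langevin kernel with step size $\gamma\in(0,1)$ satisfies

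$$
Q_F^N(s,\cdot)=\mathcal N\bigl(a^Ns,\ \sigma^2(1-a^{2N})\bigr),\qquad a=1-\gamma,\quad \sigma^2=\frac{2}{2-\gamma}.
$$

For fixed $s$, Scheffé's lemma gives convergence in $L^1$ to $\pi_Q=\mathcal N(0,\sigma^2)$. Assumption 3.1 follows by dominated convergence. For fixed $N$, however, the $L^1$ distance tends to $2$ as $s\to\infty$, so (7) fails.

General treatments of GFlowNets allow $\sigma$-finite flows. The next statement is not needed for the results above. It shows that, under (7), this wider class contains no further solutions.

**Proposition 3.5.** *Assume (7). If a tuple with $f:\mathbb R^d\to[0,\infty)$ meets all the other requirements of Definition 2.1, then $f$ is integrable.*

See Appendix A.3 for the proof.

## 4 Conclusion

The detailed balance solutions for a fixed sampling kernel can be found by normalizing the backward density and iterating the resulting affine equation. This proves the theorem of Korolev et al. (2026) in both directions and extends it to every kernel satisfying Assumption 3.1. As in the original work, whether $n_Q^*$ is finite has to be checked for the particular kernel, initial density and target.

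## A Proofs

Dividing $f$ and $r$ by $Z$, we assume throughout that $Z=1$ and $r=\pi$. We write $Q$ for $Q_F$.

### A.1 Proof of Theorem 3.2

Each side of the claimed equivalence implies

$$
f\in L^1,\qquad f\ge\max\{\pi,p_0\}>0,\qquad d_F=\pi/f,\qquad d_B=p_0/f. \tag{8}
$$

For a solution, this follows from (2) and $d_F,d_B\in[0,1]$. For a tuple with properties 1 and 2, it follows from (4)–(6). We may therefore assume (8). Then (2) holds and both classifiers take values in $[0,1]$, so only (3) and the validity of $q_B$ are in question. Define a continuous map on $L^1$ by

$$
Tg=p_0+(g-\pi)Q .
$$

**Normalization.** By (8), condition (3) reads

$$
(f-\pi)(s)\,q_F(s'\mid s)=(f-p_0)(s')\,q_B(s\mid s'). \tag{9}
$$

The left side is nonnegative, and its integral over $s$ is $(Tf-p_0)(s')$. Hence (9) holds with $q_B$ a transition density if and only if $Tf=f$ and $q_B$ is given by (6). This includes the points where $(f-p_0)(s')=0$: when $Tf=f$, the left side has integral zero there, so it vanishes and any density $q_B(\cdot\mid s')$ will do.

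**Iteration.** It remains to show that $Tf=f$ is equivalent to property 1. By induction on $N$,

$$
T^Nf=\sum_{n=0}^{N-1}\bigl(p_0Q^n-\pi Q^{n+1}\bigr)+fQ^N .
$$

Put $m=\int f$. Assumption 3.1, applied to $f/m$, gives $fQ^N\to m\pi_Q$. Therefore, with limits in $L^1$,

$$
Tf=f\iff T^Nf\to f\iff \text{the series } u \text{ converges and } f=u+m\pi_Q .
$$

In the first equivalence, the implication from right to left is continuity: $Tf=\lim_N T^{N+1}f=f$.

The condition on the right is property 1. Indeed, every term of the series has integral zero, so the coefficient $n_Q$ in (4) can only be $m$, and (5) is then the inequality already assumed in (8). ∎

### A.2 Proof of Corollary 3.3

Let $g_t$ be the density of $s_t$ on the event $\{n_\tau\ge t\}$, so that

$$
g_1=p_0,\qquad g_{t+1}=\bigl((1-d_F)g_t\bigr)Q .
$$

The occupation density $g=\sum_{t\ge1}g_t$ satisfies

$$
\mathbb E[n_\tau]=\int g,\qquad \mathbb P(n_\tau<\infty,\ s_{n_\tau}\in A)=\int_A g\,d_F .
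$$

The equation $f=Tf$ says that $f=p_0+\bigl((1-d_F)f\bigr)Q$. By induction, $g_1+\dots+g_N\le f$ for every $N$, so $g\le f$. In particular $\mathbb E[n_\tau]<\infty$, so the sampler stops almost surely, and

$$
\int g\,d_F=1=\int\pi=\int f\,d_F .
$$

Since $d_F>0$ and $g\le f$, we obtain $g=f$. The output therefore has density $fd_F=\pi$, and $\mathbb E[n_\tau]=\int f=n_Q$.

By Theorem 3.2, the total flows of solutions are exactly the real numbers $n_Q\ge n_Q^*$. They are all at least $1$, since $f\ge\pi$. So whenever a solution exists, $n_Q^*$ is finite and is the least total flow. ∎

### A.3 Proof of Proposition 3.5

Conditions (2) and (3) give $f\ge\pi$ and (9) without any integrability assumption. Integrating (9) over $s$ yields $(f-\pi)Q=f-p_0$, and hence $fQ\le f+\pi Q$. By induction and Tonelli's theorem,

$$
fQ^N\le f+\sum_{n=1}^N\pi Q^n .
$$

Let $A=\{s:|s|\le k,\ f(s)\le k\}$, with $k$ large enough that $\pi_Q(A)>0$. Applying (7) to point masses, choose $N$ such that $Q^N(s,A)\ge\pi_Q(A)/2$ for all $s$. Integrating the last display over $A$ gives

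$$
\frac{\pi_Q(A)}2\int f\ \le\ \int_A f+N\ <\ \infty .
$$

Thus $f$ is integrable. ∎
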